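# Running time of composite bounding chains for the Dirichlet-multinomial model

Claude

*Autonomous unpublished manuscript*

## Summary

Stein & Meng (2013) bounded the expected coalescence time of their perfect sampler for the Dirichlet-multinomial posterior in terms of a probability that had to be estimated by simulation. We bound that probability. Suppose that the Dirichlet parameters have independent gamma priors with shapes at least one and common rate $b$. Suppose also that the $N$ rows of the table share a total $n$, which exceeds a large constant multiple of one plus the prior mean of the concentration parameter. For every such table the unmodified algorithm, with a suitable block size, coalesces after an expected $N(1+1/b)$ iterations at most, up to a power of $\log\{Nn(b+1/b)\}$. A data-dependent refinement, valid when the modal concentration is a small fraction of $n$, can reduce the factor $N$ to $N^{1/2}$. We also prove a lower bound that holds for every block size. It shows that linear order in $N$ is attained, and that with unequal row totals the expected time can be exponential in $N$.

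*Some key words*: Bounding chain; Censoring inequality; Coupling from the past; Data augmentation; Mixing time; Perfect sampling.

## 1. The model and the composite algorithm

A perfect sampler removes the error of Markov chain Monte Carlo at the price of a random running time. In this paper we study that running time for the composite bounding chain of Stein & Meng (2013). Our main result bounds it in terms of the size of the table and the prior alone, for equal and sufficiently large row totals.

Let $y$ be an $N\times k$ table of counts, with $k\ge2$ and positive row totals $n_i$. The rows are independent Dirichlet-multinomial vectors with parameter $\alpha=(\alpha_1,\ldots,\alpha_k)$ and concentration $\omega=\sum_j\alpha_j$. We take independent priors

$$\alpha_j\sim\mathrm{Ga}(\delta_j,b),\qquad \delta_j\ge1,\tag{1}$$

where $b>0$ is a rate, and put $\delta_+=\sum_j\delta_j$. The standard exponential priors used in the experiments of Stein & Meng have $\delta_j=b=1$. Writing $(x)_m=x(x+1)\cdots(x+m-1)$, the posterior is

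$$\pi(\alpha)\propto G(\omega)\prod_ja_j(\alpha_j),\qquad G(\omega)=\frac{e^{-b\omega}}{\prod_i(\omega)_{n_i}},\qquad a_j(x)=x^{\delta_j-1}\prod_i(x)_{y_{ij}}.$$

Given $\alpha$, let $z_j$ be a sum of independent Bernoulli variables with means $\alpha_j/(\alpha_j+m)$, one for each $i$ and each $0\le m<y_{ij}$. Let $S=\sum_jz_j$. We use $\pi$ also for the joint posterior, under which $\pi(\alpha\mid z)\propto G(\omega)\prod_j\alpha_j^{\delta_j+z_j-1}$. The vector $z$ lies between $z^{\min}$, the numbers of nonzero entries in the columns, and $z^{\max}$, the column totals.

The algorithm maintains an order interval with corners $(\alpha^{\rm L},z^{\rm L})$ and $(\alpha^{\rm U},z^{\rm U})$. It has two updates, each of which uses common uniform variables for the two corners.

The componentwise update $\Phi$ applies one Gibbs sweep to each corner, redrawing $\alpha_j$ and then $z_j$ for $j=1,\ldots,k$. This sweep preserves the order. The vector update $\Psi$ bounds the two-block Gibbs sampler for $(\alpha,z)$. At each corner it draws $\omega$ from $\pi(\omega\mid z)\propto\omega^{\delta_++S-1}G(\omega)$ and $\gamma_j$ from $\mathrm{Ga}(\delta_j+z_j,1)$. It then sets

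$$\alpha_j^{\rm L}=\omega^{\rm L}\gamma_j^{\rm L}\Big/\sum_l\gamma_l^{\rm U},\qquad\alpha_j^{\rm U}=\omega^{\rm U}\gamma_j^{\rm U}\Big/\sum_l\gamma_l^{\rm L},\tag{2}$$

and redraws $z$.

The state at time 0 is obtained by applying $\Psi$ with $z^{\rm L}=z^{\min}$ and $z^{\rm U}=z^{\max}$. Each subsequent block consists of $M-1$ calls of $\Phi$ and one of $\Psi$, where $M\ge2$. Let $\tau$ be the first positive multiple of $M$ at which the corners agree, and let $Z_u$ be the bounding set for $z$ at time $u$. Theorem 1 of Stein & Meng (2013) gives

$$M\le E(\tau)\le\frac{M}{\mathrm{pr}(|Z_{M-1}|=1)}.\tag{3}$$

Inequality (3) does not say whether any $M$ gives a polynomial running time, and we know of no later result that settles this. Craiu & Meng (2024) review the area. Bacallado et al. (2022) construct a perfect sampler for the hierarchical Pitman–Yor process and assess its running time by simulation. Catalano & Del Sole (2025) sample a related posterior exactly without coupling. Ascolani & Zanella (2023) prove bounded mixing times for a different Gibbs sampler in hierarchical models, asymptotically in $N$, for randomly generated data and from warm starts. A bounding chain starts at the extremes of the state space, so here the posterior must be controlled globally.

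We use $C$ and $c$ for positive absolute constants that may change from line to line. Sections 2–4 assume (1) and the following condition, in which $C_0$ is a sufficiently large absolute constant.

*Condition* 1. Every row has the same total $n$, and $n\ge C_0(1+\delta_+/b)$.

Let $R$ be the number of nonzero cells, fix $0<\varepsilon\le1/2$, and put

$$d=\delta_+-1,\quad D=d+R-N,\quad\ell=2+\log(1+n),\quad L=\log\frac{Nn(b+1/b)}{\varepsilon},\quad\xi=\frac{\varepsilon}{8Nn}.$$

Then $D\ge1$, $\ell\le CL$, $k\le\delta_+\le e^L$ and $\xi\ge e^{-CL}$.

## 2. A scalar data augmentation and a comparison of two Gibbs samplers

For a single cell with parameter $x>0$ and count $y$, define

$$s_p(x,y)=\sum_{m=0}^{y-1}\Big(\frac{x}{x+m}\Big)^p,\qquad\nu(x,y)=\frac{s_1(x,y)^2}{s_2(x,y)},\qquad\nu(x,0)=0.$$

For $1\le y\le n$, comparison with integrals gives

$$\max\Big(1,\frac{xy}{x+y}\Big)\le s_2\le1+x,\qquad x\log\Big(1+\frac yx\Big)\le s_1\le1+x\min\Big\{\log\Big(1+\frac yx\Big),1+\log y\Big\}.\tag{4}$$

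Hence $s_1\le1+\ell x$. Treating $x\le1$ and $x\ge1$ separately also gives $s_2\le s_1\le\ell s_2$.

Following the beta augmentation of Escobar & West (1995), define, given $(\alpha,z)$,

$$t=b+\sum_{i=1}^N\sum_{m=0}^{n-1}\frac{e_{im}}{\omega+m},\tag{5}$$

where the $e_{im}$ are independent standard exponential variables. The conditional density of $t$ is a fixed function of $t$ times $e^{-t\omega}/G(\omega)$. Given $t$, the columns are therefore independent, and $(\alpha_j\mid t,z)\sim\mathrm{Ga}(\delta_j+z_j,t)$. Moreover $\pi(\omega\mid t)\propto a(\omega)e^{-t\omega}$, where $a=a_1*\cdots*a_k$ is the convolution on the positive half-line.

The *scalar sampler*, with kernel $K$, draws $t$ given $\omega$ and then $\omega$ given $t$. It is reversible and stochastically monotone. Put

$$A=\frac{\omega a'(\omega)}{a(\omega)},\qquad B=-\frac{\omega G'(\omega)}{G(\omega)}=b\omega+Ns_1(\omega,n),\qquad I=Ns_2(\omega,n).$$

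The function $a$ is $\omega^d$ times a polynomial whose terms, once normalized, give the distribution of $S$ given $\omega$. Thus $A=d+E_\pi(S\mid\omega)$ is nondecreasing and lies in $[d+R,d+Nn]$.

LEMMA 1. *Let $h(\alpha,z)$ be a bounded increasing probability density with respect to $\pi$. Starting from $h\pi$, let $S_u$ be the value of $S$ after $u$ componentwise sweeps, and let $\omega_s$ be the state after $s\ge1$ scalar steps. If $m\ge2$ and $u\ge ms$, then*

$$E(S_u)\le E\{A(\omega_s)\}-d+s(Nn)^3\{1-1/(2\ell)\}^{m-2}.$$

*For decreasing $h$ the reverse inequality holds, with the last term subtracted.*

*Proof.* The first step is the censoring argument of Peres & Winkler (2013), in the operator form of Fill & Kahn (2013). Feng & Yang (2025) make a related use of it.

Order the states $(-t,\alpha,z)$ coordinatewise. Let $T$, $P_j$, $Q_j$ and $\bar P_j$ be the Gibbs updates of $t$, $\alpha_j$, $z_j$ and $(t,\alpha_j)$, respectively. These are self-adjoint on $L^2(\pi)$ and preserve increasing functions. A componentwise sweep is the $(\alpha,z)$ margin of $\bar P_1Q_1\cdots\bar P_kQ_k$. For bounded increasing $f$ and $g$,

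$$\langle g,P_jf\rangle-\langle g,\bar P_jf\rangle=E_\pi\{\mathrm{cov}(P_jg,P_jf\mid\alpha_{[-j]},z)\}\ge0,$$

because both arguments of the covariance are decreasing functions of the single variable $t$.

Taking adjoints of the factors to its left, we see that replacing any $\bar P_j$ by $P_j$ can only increase $E(S_u)$. Also $\bar P_1=T\bar P_1$. We may therefore replace the $u$ sweeps by $s$ blocks, each of which updates $t$ once and then makes at least $m$ sweeps with $t$ fixed. For decreasing $h$ the replacement can only decrease $E(S_u)$.

Next we show that sweeps with $t$ fixed equilibrate quickly. Consider a nonempty column $j$, with Bernoulli means $w_l$, and let $z_j^{(l)}$ omit the $l$th summand from $z_j$. With $\psi$ the digamma function, the next value $\alpha_j'$ satisfies

$$E(\log\alpha_j'\mid\alpha_j)=E\{\psi(\delta_j+z_j)\mid\alpha_j\}-\log t.$$

Since $z_j\ge1$, we have $\sum_lw_lE\{1/(1+z_j^{(l)})\}=1$. The derivative of the last display with respect to $\log\alpha_j$ is therefore

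$$\sum_lw_l(1-w_l)E\frac1{\delta_j+z_j^{(l)}}\le1-\sum_lw_l^2E\frac1{1+z_j^{(l)}}\le1-\frac{\sum_lw_l^2}{1+\sum_lw_l}\le1-\frac1{2\ell}.$$

Couple copies started from $z^{\min}$ and $z^{\max}$ monotonically. After one sweep their expected difference in $\log\alpha_j$ is at most $z_j^{\max}$, and it then contracts by the factor above. Their expected difference in $z_j$ is at most $z_j^{\max}$ times that in $\log\alpha_j$. Agreement in $z$ gives full agreement one sweep later.

Each block thus ends within total variation distance $(Nn)^2\{1-1/(2\ell)\}^{m-2}$ of an exact draw from $\pi(\alpha,z\mid t)$. With exact draws, $\omega$ follows the scalar sampler and $E(S\mid\omega)=A-d$. The result follows because $0\le S\le Nn$. □

## 3. Convergence of the scalar sampler

### 3·1. *The marginal posterior of the concentration parameter*

Levin & Reeds (1977) proved unimodality of the compound multinomial likelihood in $\omega$ with the mean vector held fixed. We need a quantitative statement with the mean vector integrated out. The integration is handled by a pointwise form of the Borell–Brascamp–Lieb inequality (Borell, 1975; Brascamp & Lieb, 1976). Its proof follows the local approach of Ball et al. (2003) and Nguyen (2014).

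Say that a positive function $f$, with $U=f'/f$, has *order at most* $\mathcal N(\cdot)$ if $U'\le0$ and $U^2\le-\mathcal NU'$ pointwise.

LEMMA 2. *The function $a$ has order at most $\mathcal N(\omega)=d+E_\pi\{\sum_{i,j}\nu(\alpha_j,y_{ij})\mid\omega\}$.*

*Proof.* By the Cauchy–Schwarz inequality, $a_j$ has order at most $\delta_j-1+\sum_i\nu(\cdot,y_{ij})$. Each $a_j$ is a nonnegative power times a polynomial with nonnegative coefficients, and this class is closed under convolution. Let $f_1$ and $f_2$ belong to the class and have orders at most $\mathcal N_1$ and $\mathcal N_2$. By induction it suffices to show that $f=f_1*f_2$ has order at most

$$1+E\{\mathcal N_1(X)+\mathcal N_2(\omega-X)\},$$

where $X$ has density $q(x)=f_1(x)f_2(\omega-x)/f(\omega)$.

Let $x(p,\omega)$ be the $p$th quantile of $X$. Put $v=\partial_\omega x$ and $w=\partial_\omega^2x$, regarded as functions of $x$. The density of $X/\omega$ is a beta density times a smooth positive function. Hence $v$ and $w$ are smooth up to the endpoints, and $w$ vanishes at both. Differentiating

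$$\log f(\omega)=\log f_1(x)+\log f_2(\omega-x)+\log\partial_px$$

twice in $\omega$ gives

$$U=U_1v+U_2(1-v)+\partial_xv,\qquad U'=-Q+q^{-1}\partial_x(qw),$$

where $Q=-U_1'v^2-U_2'(1-v)^2+(\partial_xv)^2$. Integrating against $q$ yields $-U'=E(Q)\ge0$. The first identity gives $U^2\le(\mathcal N_1+\mathcal N_2+1)Q$ pointwise. Take square roots and expectations, and apply the Cauchy–Schwarz inequality again. □

The next inequality compares a row with the single cell obtained by merging it. It is proved in the Appendix.

LEMMA 3. *There is an absolute constant $C_1\ge3$ such that the following holds for all sufficiently large $n$ and all $\omega>0$. Put $\omega_*=n/C_1-1$ and $\sigma=s_1(\omega,n)/s_2(\omega,n)$. There is a number $\beta=\beta(\omega,n)$, equal to $3/2$ if $\omega\le\omega_*$ and lying in $[0,\sigma]$ otherwise, such that*

$$\sum_j\nu(\alpha_j,y_j)-\nu(\omega,n)\le\beta\Big\{\sum_js_1(\alpha_j,y_j)-s_1(\omega,n)\Big\}-\frac{r-1}2\,1(\omega\le\omega_*)\tag{6}$$

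*for all positive $\alpha_j$ with sum $\omega$ and all counts $y_j$ with sum $n$, of which $r$ are nonzero.*

Let $p(x)\propto e^{-V(x)}$ be the posterior density of $x=\log\omega$, so that $V'=B-A-1$.

LEMMA 4. *For each $\iota\in\{-1,0,1\}$, the function $V'-\iota$ has a unique zero $x_\iota$, at which it changes from negative to positive, and $|x_\iota|\le CL$. For all $x$, and all $x'$ between $x_0$ and $x$,*

$$|V'(x)|\ge c\min(1,|x-x_0|),\qquad|V'(x)|\ge e^{-|x-x'|}|V'(x')|,\tag{7}$$

$$|V'(x)-\iota|\ge\frac B\kappa\min(1,|x-x_\iota|),\tag{8}$$

*with $\kappa=C\ell^3N(1+1/b)$. Let $\hat\omega=e^{x_0}$ and $\rho=1+N(1+\hat\omega)/D$. If $\hat\omega\le n/C_0$, then (8) also holds with $\kappa=C\ell^5\{\rho+(N\rho/b)^{1/2}\}$.*

*Proof.* Write $\dot A=dA/dx$. By Lemma 2,

$$A-\dot A\ge A^2/\mathcal N\ge2A/\sigma-\mathcal N/\sigma^2.$$

Because the row totals are equal, the same $\beta$ serves for every row. Summing (6) over rows and taking conditional expectations gives

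$$\mathcal N\le d+\sigma^2I+\beta(A-d-\sigma I)-\tfrac12(R-N)1(\omega\le\omega_*).$$

Also $V''=V'+1-I+A-\dot A$ and $A-\sigma I=b\omega-1-V'$. With $\theta=1-(2\sigma-\beta)/\sigma^2$, these relations yield

$$V''\ge\theta(V'+1)+(1-\theta)b\omega+\sigma^{-2}\{(\beta-1)d+\tfrac12(R-N)1(\omega\le\omega_*)\}.$$

If $\omega\le\omega_*$, then $\max(1/3,1-2/\sigma)\le\theta\le1-1/(2\sigma)$, and the last term is $D/(2\sigma^2)$. If $\omega>\omega_*$, then $-1/\sigma\le\theta\le1-1/\sigma$, so that

$$V''\ge\theta(V'-\iota)+(b\omega-d-2)/\sigma.$$

In this second case $\sigma\le1+n/\omega\le1+2C_1$ and $b\omega\ge C_0\delta_+/(2C_1)$. For large $C_0$, both cases give $|\theta|\le1$ and

$$V''\ge\theta(V'-\iota)+\gamma+\frac{1+\iota}3,\qquad\gamma=\frac{b\omega+D\,1(\omega\le\omega_*)}{2\ell^2}\ge\frac{1+b\omega}{4\ell^2}.\tag{9}$$

Thus $V''>0$ at every zero of $V'-\iota$. The bounds on $A$ and $s_1$ show that $V'<-1$ for $\omega<1/(b+N\ell)$, and that $V'>1$ for $b\omega>d+Nn+2$. This proves the claims about $x_\iota$.

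An integrating factor in (9) gives (7), and also

$$|V'(x)-\iota|\ge\Big|\int_{x_\iota}^x\gamma(x')\exp\Big(\int_{x'}^x\theta\Big)dx'\Big|.\tag{10}$$

Now $B\le b\omega+N(1+\ell\omega)\le C\ell^3N(1+1/b)\gamma$, and $0\le d\log B/dx\le1$. Restricting (10) to $|x'-x|\le1$ proves (8) with the first value of $\kappa$.

Suppose next that $\hat\omega\le n/C_0$. Since $V''\ge1/3$ on $[x_0,\log\omega_*]$, we have $x_1\le x_0+3$. Hence $\bar x=\max(x_1,0)$ satisfies $\bar x+1\le\log\omega_*$. For $x\le\bar x+1$ we have $B\le C\ell^3\rho\gamma$, and the preceding argument applies.

For $x>\bar x+1$, use $\sigma\ge\log(n/\omega)/(1+1/\omega)$, which follows from (4). It gives $\int_0^{\log\omega_*}(2/\sigma)\,dx\le2\log\ell+C$. Restricting (10) first to $[\bar x,\bar x+1]$ and then to $[x-1,x]$, we obtain

$$V'-1\ge\frac{cD}{\ell^4(1+\hat\omega)}\min\Big(\omega,\frac{n^2}\omega\Big),\qquad V'-1\ge\frac{cb\omega}{\ell^2}.$$

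If $\omega\le\omega_*$, combine these bounds with $B\le b\omega+2N\ell\omega$ to get $B/(V'-1)\le C\ell^5\rho$. If $\omega>\omega_*$, their geometric mean is at least $c\ell^{-3}n\{bD/(1+\hat\omega)\}^{1/2}$. Since $B\le b\omega+Nn$, it follows that $B/(V'-1)\le C\ell^3\{1+(N\rho/b)^{1/2}\}$. □

### 3·2. *Entropy and drift*

Write $\mathrm{KL}(\mu)$ for the relative entropy of a distribution $\mu$ of $x$ with respect to $p$. Its decrease under data augmentation is well known; see Yu (2008). The exponential family form of (5) lets us quantify the decrease.

LEMMA 5. *Let $\mu$ have a bounded density with respect to $p$. Let $g$ be locally Lipschitz, with $|g|\le1/2$ and $g'$ integrable under $p$. Then*

$$\mathrm{KL}(\mu)-\mathrm{KL}(\mu K)\ge E_{\mu K}(gV'-g'-g^2I).$$

*Proof.* Let $(t,x)$ be the pair generated by one step from $\mu$. Its relative entropy with respect to the stationary pair is at most $\mathrm{KL}(\mu)$. By the chain rule, the left side is at least the expected relative entropy of the law of $t$ given $x$ with respect to $\pi(t\mid x)$. By the variational formula for relative entropy, this is at least

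$$E\{\varphi-\log E_\pi(e^\varphi\mid x)\},\qquad\varphi=g(x)(B-\omega t).$$

With $w_m=\omega/(\omega+m)$, equation (5) gives

$$\log E_\pi(e^\varphi\mid x)=N\sum_{m<n}\{gw_m-\log(1+gw_m)\}\le g^2I.$$

Given $t$, the density of $x$ is proportional to $\omega a(\omega)e^{-t\omega}$. Integration by parts gives $E(g\omega t)=E\{g'+g(A+1)\}$, and so $E(\varphi)=E(gV'-g')$. □

Let $F$ be the distribution function of $p$, and let $\bar F=1-F$. Let $\kappa\ge1$ be either value supplied by Lemma 4.

LEMMA 6. *If $E(1/\omega_0)\le e^{C'L}$ for an absolute constant $C'$, then for all $s\ge C\kappa L^2$,*

$$\sup_x|\mathrm{pr}(\log\omega_s\le x)-F(x)|\le2\xi.$$

*Proof.* Normalize $V$ so that $V(x_0)=0$. We proceed in four steps.

*Step* 1: *tail estimates.* Move a distance $r$ from $x$, away from $x_0$. By (7) and (8), $|V'|$ is then at least $c\{1+B(x)/\kappa\}r$ for $r\le1$, and at least $c$ for $r\ge1$. Hence

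$$\text{the mass beyond }x\text{, on the side away from }x_0\text{, is at most }Cp(x)\{1+B(x)/\kappa\}^{-1/2}.\tag{11}$$

In particular $p(x_0)\ge c$. On the other hand $|V'|\le Nn+\delta_++b\omega$, so $\bar F(x)\ge e^{-CL}p(x)$ for $x\le x_1+2$, and $p(x_0)\le e^{CL}$. Therefore

$$|\log\bar F(x)+V(x)|\le CL\qquad(x_0\le x\le x_1+2).\tag{12}$$

The same holds for $F$ on $[x_{-1}-2,x_0]$.

*Step* 2: *monotone starting densities.* Call $\mu=hp$ admissible in either of two cases: $h$ is increasing and $\log h\le V(x_1+1)+C_2L$; or $h$ is decreasing and $\log h\le V(x_{-1}-1)+C_2L$. By (12), we may fix $C_2$ so that these bounds exceed $-\log\{\xi\bar F(x_1+1)\}$ and $-\log\{\xi F(x_{-1}-1)\}$, respectively. The kernel $K$ preserves admissibility. We claim that every admissible $\mu$ satisfies

$$\mathrm{KL}(\mu)\le CE_\mu(W)+CL,\qquad W(x)=\min(1,|x-x_0|)\,|V'(x)|.\tag{13}$$

We treat increasing $h$; the other case is symmetric. On $[x_0,x_1]$ we have $V\le x_1-x_0\le CL$. On $[x_1,x_1+2]$, inequality (7) gives $V\le CW+CL$. Since $h\le1/\bar F$, it follows from (12) that $\log h\le CW+CL$ for all $x\le x_1+2$.

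For the remaining region put $H=V(x_1+1)$. By (7), $V(x_1+2)-H\ge e^{-2}\{H-V(x_1)\}$. Its contribution to $E_\mu(\log h)$ is thus at most

$$(H+C_2L)\min\{1,\exp(CL-e^{-2}H)\}\le CL.$$

This proves (13).

Apply Lemma 5 with $g(x)=\mathrm{sgn}(x-x_0)\min(1,|x-x_0|)/(2\kappa)$. Using $I\le B$, (8) and (13),

$$\mathrm{KL}(\mu)-\mathrm{KL}(\mu K)\ge\frac{E_{\mu K}(W)-2}{4\kappa}\ge\frac{\mathrm{KL}(\mu K)-CL}{C\kappa}.$$

Initially the relative entropy is at most $e^{CL}$, so it is at most $CL$ after $C\kappa L$ steps.

Now let $\Delta$ be the total variation distance between $\mu K$ and $p$. Because the density is monotone, $\Delta$ is attained on a half-line $(x',\infty)$. The function

$$g_1(x)=F\{\min(x,x')\}\,\bar F\{\max(x,x')\}/p(x)$$

satisfies $g_1V'-g_1'=1(x>x')-\bar F(x')$. By (11), $g_1\le C$ and $g_1^2I\le C\kappa$. Lemma 5, with $g=\pm c\Delta g_1/\kappa$, shows that the entropy falls by at least $c\Delta^2/\kappa$. A further $C\kappa L$ steps therefore bring every admissible distribution within distance $1/4$ of $p$.

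*Step* 3: *reducing the distance to $\xi$.* Start from $p$ conditioned on $x\ge x_1+1$, or on $x\le x_{-1}-1$. Suppose that at some time the law $hp$ is at distance $\Delta\ge\xi$ from $p$. Write $hp-p=\Delta(\mu_+-\mu_-)$, where $\mu_+$ and $\mu_-$ have densities $(h-1)_+/\Delta$ and $(1-h)_+/\Delta$. Both are admissible, by the choice of $C_2$. By Step 2, the distance halves within $C\kappa L$ steps. It is thus at most $\xi$ at all times after $C\kappa L^2$.

*Step* 4: *reaching the central region.* Define

$$f_+(\omega)=\frac1{a(\omega)}\int_0^\omega a,\qquad f_-(\omega)=\frac{a'(\omega)}{a(\omega)}.$$

Integration by parts gives $E_\pi(f_+\mid t)=1/t$ and $E_\pi(f_-\mid t)=t$. Because $A$ and $B$ are nondecreasing, comparison with power functions gives

$$f_+\ge\frac\omega{A+1},\qquad Kf_+=\frac1{G(\omega)}\int_\omega^\infty G\le\frac\omega{B-1}.$$

Also $f_-=A/\omega$ and $Kf_-=B/\omega$. By (8),

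$$Kf_+\le(1-1/\kappa)f_+\quad(x\ge x_1+1),\qquad Kf_-\le(1+1/\kappa)^{-1}f_-\quad(x\le x_{-1}-1).$$

On these respective regions, $f_+$ and $f_-$ are at least $e^{-CL}$. Moreover $E\{f_+(\omega_1)\}\le1/b$ and $E\{f_-(\omega_1)\}\le b+NnE(1/\omega_0)$.

Except with probability $\xi$, the chain therefore enters $\{x\le x_1+1\}$ within $C\kappa L$ steps. From then on it is stochastically dominated by a chain started from $p$ conditioned on $x\ge x_1+1$. Step 3 gives $\mathrm{pr}(\log\omega_s>x)\le\bar F(x)+2\xi$ for all $x$. The opposite bound follows in the same way from $f_-$. □

## 4. Theoretical results: time until coalescence

THEOREM 1. *There are absolute constants $C_0$ and $C$ with the following property. Assume the prior (1) and Condition 1, let $0<\varepsilon\le1/2$, and put $L=\log\{Nn(b+1/b)/\varepsilon\}$. Then*

$$\mathrm{pr}(|Z_{M-1}|=1)\ge1-\varepsilon,\qquad M\le E(\tau)\le\frac M{1-\varepsilon},$$

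*in each of the following cases:*

(i) *$M\ge CL^7N(1+1/b)$;*

(ii) *$\hat\omega\le n/C_0$ and $M\ge CL^9\{\rho+(N\rho/b)^{1/2}\}$, where $\log\hat\omega$ is the unique posterior mode of $\log\omega$ and*

$$\rho=1+\frac{N(1+\hat\omega)}{\delta_+-1+R-N}.$$

Under standard exponential priors, Condition 1 holds when the row totals are equal and the average cell count exceeds an absolute constant. The smallest block size allowed by (i) then gives

$$E(\tau)=O\{N\log^7(Nn)\}$$

for every table, whether or not the model fits it. This block size requires no pilot run, and the bound has no further dependence on $k$. Suppose in addition that the rows have on average at least $1+ck$ nonzero entries, and that $\hat\omega\le\min(Ck,n/C_0)$. Then $\rho$ is bounded, and (ii) gives $E(\tau)=O\{N^{1/2}\log^9(Nn)\}$. These orders are consistent with the sublinear growth in $N$, $k$ and $n/k$ that Stein & Meng observed by simulation.

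*Proof of Theorem* 1. We first place the initial corners between distributions to which Lemma 1 applies. Choose a finite $a^{\rm U}$ such that $\max_j\alpha_j^{\rm U}\le a^{\rm U}$ at time 0 with probability at least $1-\xi$. Let $h^{\rm U}$ be the density proportional to $1(\min_j\alpha_j\ge a^{\rm U},\,z=z^{\max})$.

At time 0, $\omega^{\rm L}$ has density proportional to $\omega^{d+R}G(\omega)$, whose logarithmic derivative is at least $1/\omega-b-N\ell$. It therefore dominates $\mathrm{Ga}(2,b+N\ell)$ in likelihood ratio. In (2), each $\gamma_j^{\rm L}$ dominates a standard exponential variable, and $\sum_l\gamma_l^{\rm U}$ has mean $\delta_++Nn$. Hence $\min_j\alpha_j^{\rm L}\ge a^{\rm L}$ with probability at least $1-\xi$, for some $a^{\rm L}=e^{-CL}\le1/(b+N\ell)$. Let $h^{\rm L}$ be the density proportional to $1(\max_j\alpha_j\le a^{\rm L},\,z=z^{\min})$.

Under $h^{\rm L}\pi$, given $\alpha/\omega$, the density of $\omega$ is proportional to $\omega^{d+R}G(\omega)$ on an interval containing $(0,a^{\rm L}]$. The same likelihood ratio comparison gives $E(1/\omega)\le C/a^{\rm L}$. Taking $a^{\rm U}\ge1$, we see that both $h^{\rm L}\pi$ and $h^{\rm U}\pi$ satisfy the hypothesis of Lemma 6.

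Take $s=\lceil C\kappa L^2\rceil$ as in that lemma. Take $m=\lceil C\ell L\rceil$, large enough that the error term in Lemma 1 is at most $Nn\xi$. Suppose that $M-1\ge ms$. Since $A-d$ is nondecreasing with values in $[0,Nn]$, Lemmas 1 and 6 and monotonicity of the sweep give

$$E(S_{M-1}^{\rm U})\le E_\pi(S)+4Nn\xi,\qquad E(S_{M-1}^{\rm L})\ge E_\pi(S)-4Nn\xi.$$

Ordered integer vectors are equal exactly when their sums are equal. As in Propp & Wilson (1996), it follows that

$$\mathrm{pr}(|Z_{M-1}|>1)\le E(S_{M-1}^{\rm U}-S_{M-1}^{\rm L})\le\varepsilon.$$

Finally $ms+1\le C\kappa L^4$. The two values of $\kappa$ in Lemma 4 give (i) and (ii), and (3) gives the bound on $E(\tau)$. □

## 5. Lower bounds for every block size

The lower bound in (3) does not involve the data. The next one does, and it does not require Condition 1.

THEOREM 2. *Assume the prior (1), and let $n_+=\sum_in_i$. For every table, every $M\ge2$, and all integers $u<v$ with $\pi(u\le S\le v)>0$,*

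$$E(\tau)\ge\frac{(v-u)^2\min\{\pi(S\le u),\pi(S\ge v)\}}{16\,n_+\,\pi(u\le S\le v)}.$$

*Proof.* Let $f$ be the function of $S$ that is 0 up to $u$, is 1 from $v$ onwards, and is linear in between. Gibbs updates are orthogonal projections in $L^2(\pi)$. For such a projection $P$, the decomposition $f-Pg=(f-Pf)+P(f-g)$ is orthogonal. Induction gives the known inequality (cf. Gao, 2015)

$$\|f-P_1\cdots P_rf\|^2\le\sum_l\|f-P_lf\|^2.$$

Updates of $\alpha$ contribute nothing to this sum. For the updates of $z$, apply the inequality of Efron & Stein (1981) to the $n_+$ Bernoulli variables, conditionally on $\alpha$. It bounds the variance of a function of independent variables by the sum of its expected one-coordinate conditional variances. One iteration of either underlying sampler therefore contributes at most

$$\mathcal E=\frac{n_+\,\pi(u\le S\le v)}{4(v-u)^2}.$$

Let $p_0$ be the minimum in the statement. Run two underlying chains with the algorithm's random inputs, starting from $\pi(\cdot\mid S\ge v)$ and $\pi(\cdot\mid S\le u)$ just before the initial call of $\Psi$. By the Cauchy–Schwarz inequality, their expectations of $f$ at time $s$ differ by at least $1-2\{(s+1)\mathcal E/p_0\}^{1/2}$. The chains agree at time $s$ on $\{\tau\le s\}$. Hence $\mathrm{pr}(\tau>s)\ge1/2$ whenever $s+1\le p_0/(16\mathcal E)$. Together with $\tau\ge2$, this gives $E(\tau)\ge p_0/(64\mathcal E)$. □

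COROLLARY 1. *Take standard exponential priors.*

(i) *Fix $k,n\ge2$, and let every row be $(n,0,\ldots,0)$. Then $\liminf_{N\to\infty}N^{-1}\inf_ME(\tau)>0$.*

(ii) *There is a sequence of tables with $k=2$, two fixed values of the row total and $N\to\infty$, along which $\inf_ME(\tau)\ge e^{cN}$.*

Thus the exponent of $N$ in Theorem 1(i) is optimal, and the assumption of equal totals cannot simply be dropped.

*Proof.* For (i), put $r=N(\omega-\alpha_1)$. The posterior density of $(\alpha_1,r)$ is proportional to

$$r^{k-2}e^{-\alpha_1-r/N}\prod_{m<n}\Big\{1+\frac r{N(\alpha_1+m)}\Big\}^{-N}.$$

This has a positive pointwise limit. For $N\ge k$ it is dominated by the integrable function $r^{k-2}e^{-\alpha_1}\{1+r/(k\alpha_1)\}^{-k}$. Hence $\alpha_1$ has a continuous limiting distribution. So does $S/N$, because $S/N-s_1(\alpha_1,n)\to0$ in probability and $s_1(\cdot,n)$ is strictly increasing. Apply Theorem 2 with $u$ and $v$ the lower and upper quartiles of $S$.

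For (ii), fix a large integer $m$ and put $q=\lceil\log m\rceil$. Form a base table with $q$ rows $(2,0)$, $q$ rows $(0,2)$ and one row $(m,m)$, and stack $J$ copies of it. For fixed $\omega$, the base loglikelihood is concave and symmetric in $(\alpha_1,\alpha_2)$. Up to an additive constant, which we discard, its maximum is therefore

$$l(\omega)=2q\log\frac{\omega+2}{\omega+1}-\sum_{i<m}\log\Big(1+\frac1{\omega+2i}\Big).$$

For $\omega\ge1$ the sum is $\frac12\log(1+2m/\omega)+O(1)$. With $C$ independent of $m$, it follows that $l(1)\ge-C$ and $l(m)\ge-C$, while $l\le C-\frac18\log m$ on $[m^{1/4},m^{3/4}]$. Also $l\le2q\log2$ everywhere.

Take $u=\lfloor Jm^{1/2}\rfloor$ and $v=u+1$. For large $m$, we have $E(S\mid\alpha)\le Jm^{1/2}/2$ when $\omega\le m^{1/4}$, and $E(S\mid\alpha)\ge2Jm^{1/2}$ when $\omega\ge m^{3/4}$. By Chernoff's inequality, the unnormalized posterior mass of $\{u\le S\le v\}$ is at most

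$$\exp\{J(C-\tfrac18\log m)\}+\exp\{J(2q\log2-cm^{1/2})\}.$$

Small fixed neighbourhoods of $(1/2,1/2)$ and $(m/2,m/2)$ give each of $\{S\le u\}$ and $\{S\ge v\}$ an unnormalized mass of at least $c_me^{-(C+1)J}$. Here $c_m>0$ does not depend on $J$. For a sufficiently large fixed $m$, Theorem 2 gives $E(\tau)\ge e^J$ for all $M$ and all large $J$. Finally, $N=(2q+1)J$. □

## 6. Concluding remarks

Take standard exponential priors and fix $k$ and $n$ satisfying Condition 1. Theorem 1 and Corollary 1 then show that the expected coalescence time, for the worst table and the best block size, is $N^{1+o(1)}$. Time is counted in calls of $\Phi$ and $\Psi$, as in (3), and does not include the numerical cost within a call.

The upper bound has limitations. Inequality (3) applies to general monotone composite chains, whereas Theorem 1 uses the structure of this model and the prior (1). We have not evaluated $C_0$ or optimized the powers of $L$, so the theorem gives orders of growth and not numerical tuning rules. We do not know whether the order $N^{1/2}$ in Theorem 1(ii) is optimal over all block sizes. It also remains open how unequal the row totals may be before exponential running times appear.

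## Appendix

### *Proof of Lemma 3*

Let $\chi(x)=x/(1-e^{-x})$ and $g(x)=\chi(x)-x=x/(e^x-1)$. The derivative $\chi'$ increases from $1/2$ to 1 on $[0,\infty)$, and $\int_0^\infty x\{1-\chi'(x)\}dx=\int_0^\infty g=\pi^2/6$.

*The case $\omega\le\omega_*$.* For scalar $\alpha>0$ and real $y\ge1$, put $\eta=1/\alpha$ and $v=y/\alpha$, and define

$$u=\psi(\alpha+y)-\psi(\alpha)=\int_0^\infty e^{-s}(1-e^{-vs})\frac{\chi(\eta s)}s\,ds,$$

$$q=\alpha\{\psi'(\alpha)-\psi'(\alpha+y)\}=\int_0^\infty e^{-s}(1-e^{-vs})\chi(\eta s)\,ds.$$

These satisfy $u\le v$, $q\ge v/(1+v)$ and $0\le q-\eta\le1$. Let $\zeta=u-q$ and

$$T(\alpha,y)=\frac{\zeta^2}q+\frac{\zeta-(q-\eta)}2.$$

For integer $y$ we have $s_1=\alpha u$, $s_2=\alpha q$, $\zeta\ge0$ and $\alpha T=\nu-\frac32s_1+\frac12$. It therefore suffices to prove

$$\sum_{j:y_j>0}\alpha_jT(\alpha_j,y_j)\le\omega T(\omega,n).\tag{A1}$$

We use three properties of $T$.

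First, $T$ is bounded above wherever $|\zeta|$ is bounded. Indeed $q\ge1/2$ if $v\ge1$, while $|\zeta|/q\le3$ if $v\le1$.

Second, hold $v$ fixed and differentiate in $\eta$. Then

$$\zeta_\eta=\int_0^\infty(1-s)e^{-s}(1-e^{-vs})\chi'(\eta s)\,ds\le0,$$

because $(1-e^{-vs})\chi'(\eta s)$ increases in $s$ and $\int_0^\infty(1-s)e^{-s}ds=0$. Since $v\ge\eta$,

$$1-q_\eta\le(1+v)^{-2}+\min\Big(\frac12,\frac{\pi^2}{6\eta^2}\Big)\le\frac C{(1+\eta)^2}.$$

If $\zeta\ge1$, then $v\ge1$ and $q_\eta\ge3/8$. In that case

$$T_\eta\le-\frac{\zeta^2q_\eta}{q^2}+\frac{1-q_\eta}2\le\frac{C-3\zeta^2/8}{(1+\eta)^2}.$$

Decreasing $\eta$ can only increase $\zeta$. There is thus an absolute constant $\zeta_0$ such that

$$T(\alpha,y)\le T(\omega,y\omega/\alpha)\quad\text{whenever }\alpha\le\omega\text{ and }\zeta(\alpha,y)\ge\zeta_0.\tag{A2}$$

Third, hold $\alpha=\omega$ fixed and let $\epsilon=(1+\omega)/y\to0$. We have $\zeta=\psi(\omega+y)-\psi(\omega+1)-(q-\eta)$. The standard polygamma expansions give, uniformly in $\omega>0$,

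$$\zeta=\log(1/\epsilon)+O(1),\quad y\zeta_y\to1,\quad y^2\zeta_{yy}\to-1,\quad yq_y=O(\epsilon),\quad y^2q_{yy}=O(\epsilon),\quad q\ge\tfrac12.$$

Consequently $yT_y$ and $-y^2T_{yy}$ both equal $\{1+o(1)\}(2\zeta/q+1/2)$, and

$$T-yT_y=\zeta\{\zeta-2+o(1)\}/q+\zeta/2+O(1)\to\infty.$$

Thus $T(\omega,\cdot)$ is increasing and concave on $y\ge C(1+\omega)$. By the first property, it is uniformly bounded above on $1\le y\le C(1+\omega)$.

Let $\mathcal T$ be the tangent line to $T(\omega,\cdot)$ at $n$, where $n\ge C_1(1+\omega)$. It is increasing. Choose $C_1$ so large that $\mathcal T(0)$ is positive and exceeds both the last uniform bound and the bound for $T$ on $|\zeta|\le\zeta_0$. Then $T(\omega,y)\le\mathcal T(y)$ for all $y\ge1$. Every nonempty cell satisfies $T(\alpha_j,y_j)\le\mathcal T(y_j\omega/\alpha_j)$: by (A2) if $\zeta\ge\zeta_0$, and by the choice of $C_1$ otherwise. The left side of (A1) is therefore at most

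$$\sum_{j=1}^k\alpha_j\mathcal T(y_j\omega/\alpha_j)=\omega\mathcal T(n)=\omega T(\omega,n).$$

*The case $\omega>\omega_*$.* Here $n/\omega\le2C_1$ for large $n$. Define

$$m_p(v)=\frac1n\sum_{i<n}(1+iv/n)^{-p}\qquad(v\ge0),$$

and let $\Gamma_n$ be the curve $(m_1,m_1^2/m_2)$. We show that the point $(s_1/y,\nu/y)$ of any cell with $1\le y\le n$ lies on or below $\Gamma_n$. We then show that $\Gamma_n$ lies below its tangent at $v=n/\omega$, and that this tangent has slope $\beta\in[0,\sigma]$. Multiplying the resulting inequalities by $y_j$ and summing gives (6).

For the first assertion, cells with $y=1$ or $y=n$ lie on $\Gamma_n$, so let $1<y<n$. Put

$$r_y(x)=\frac1y\sum_{i<y}e^{-ix}=\frac{\chi(x)}{\chi(yx)},\qquad\text{so that}\quad\frac{s_p}y=\int_0^\infty s^{p-1}e^{-s}r_y(\eta s)\,ds\quad(p=1,2).$$

Since $1/n<s_1/y<1$, there is an $\eta'>0$ with $m_1(n\eta')=s_1/y$. Let $\Delta(s)=r_y(\eta s)-r_n(\eta's)$, so that $\int e^{-s}\Delta=0$. It suffices to show that $\Delta'>0$ at every positive zero. For then $\Delta$ changes sign once, from negative to positive, which gives $\int se^{-s}\Delta\ge0$, or equivalently $s_2/y\ge m_2(n\eta')$.

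Let $H=\log\chi$. Because $xH'(x)=1-g(x)$, the function $H$ is increasing and convex in $\log x$. At a zero of $\Delta$, with $x=\eta s$ and $x'=\eta's$, we have

$$H(yx)-H(x)=H(nx')-H(x'),$$

and hence $x>x'$. The sign of $\Delta'$ is that of $\{g(yx)-g(x)\}-\{g(nx')-g(x')\}$. This is positive provided that $g$ is a strictly convex function of $H$. Now

$$-\frac{dg}{dH}=\frac{x^2}{e^x-1-x}-\frac x{e^x-1}=\frac{\sum_{l\ge0}(l+1)(l+3)\,x^l/(l+3)!}{\sum_{l\ge0}(2^{l+3}-l-5)\,x^l/(l+3)!}.$$

The ratios of corresponding coefficients begin $1,4/5$. They continue to decrease strictly, since thereafter $2^{l+3}-l-5$ at least doubles at each step while $(l+1)(l+3)$ less than doubles. The quotient is the mean of these ratios under a power series distribution that increases stochastically with $x$. It is therefore strictly decreasing, which proves the required convexity.

For the second assertion, let $n\to\infty$. The functions $m_p$ and their first two derivatives converge uniformly on compact subsets of $[0,\infty)$. With $w=\log(1+v)$, the limiting curve is $[g(w),\,g(w)\{g(w)+w\}]$, and its slope is

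$$2+w\Lambda-\frac2{1+\Lambda},\qquad\Lambda=\coth(w/2)-2/w.$$

Here $\Lambda(0)=0$, $\Lambda'>0$ and $g'<0$ on $[0,\infty)$. The limiting curve is thus a graph over $(0,1]$ with strictly negative second derivative, and it tends to the origin as $v\to\infty$. Its tangents at $v\in[0,2C_1]$ have intercepts at least $3\epsilon_0$, for some $\epsilon_0>0$. Choose $v_1>2C_1$ at which its height is below $\epsilon_0$.

For all large $n$, the curve $\Gamma_n$ is concave over $v\in[0,v_1]$. Its tangents at $v\le2C_1$ have intercepts above $2\epsilon_0$, and its height at $v_1$ is below $2\epsilon_0$. Both of its coordinates are nonincreasing in $v$, the second because

$$\alpha\,\partial_\alpha\nu=2s_1(s_1s_3-s_2^2)/s_2^2\ge0.$$

The tangent at $v=n/\omega$ therefore has slope $\beta\ge0$, and it lies above the part of the curve with $v>v_1$ as well. Its positive intercept gives $\beta\le m_1/m_2=\sigma$. □
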